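# OPTIMAL SPACE FOR APPROXIMATE MULTI-MATRIX MULTIPLICATION AND STREAMING POWER ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power iteration is a basic tool for finding communities in graphs, but it reads its input many times. Approximate Multi-Matrix Multiplication (AMMM) replaces these passes by one sketch. For $k$ matrices of order $n$ and stable rank at most $\rho$, the existing guarantee uses at least order $nk^2\rho/\varepsilon^2+k^5\rho^2/\varepsilon^4$ stored numbers to achieve operator norm error $\varepsilon$ times the product of the norms. Finding a space lower bound was left open.

We show that $O((n\rho+k^2\rho^2)/\varepsilon^2)$ numbers suffice. Once capped by the cost of exact storage, this bound is optimal among all linear sketches up to a constant factor, for matrix powers of every length and for arbitrary chains with $k\rho\le n$. We also determine the dependence on the failure probability, and prove bit lower bounds for arbitrary one-pass algorithms that match up to the word size. For power iteration clustering, we obtain a one-pass embedding whose dimension does not grow with the number of iterations. In dense block models with a community of linear size, the dimension is $O(\log n)$.

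## 1 INTRODUCTION

Spectral methods for community detection embed the vertices of a graph using a power of a graph matrix. When the graph arrives as a stream of insertions and deletions, that power must be recovered from a small summary. The paper *Approximate Multi-Matrix Multiplication for Streaming Power Iteration Clustering*, cited below as [SPIC], does this by inserting independent $m\times n$ sketches between the factors:
$$A_1\cdots A_k\approx (A_1S_1^\top)(S_1A_2S_2^\top)\cdots(S_{k-1}A_k).\tag{1}$$
Its Theorem 4.2 bounds the error of (1) using the two-matrix guarantee of Cohen et al. (2016). Its Theorem 5.3 applies that bound to the clustering method of Mukherjee & Zhang (2024).

To reach total error $\varepsilon$, that analysis asks for accuracy $\varepsilon/k$ from each sketch, so $m\gtrsim k^2\rho/\varepsilon^2$. The factors in (1) then occupy $2nm+(k-2)m^2$ numbers. We determine how much space the problem requires.

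**Our Contribution.**

- **Two-level AMMM:** We compress each interior factor of (1) a second time, from $m^2$ numbers to $O(\rho m)$, and show that $m=O(k\rho/\varepsilon^2)$ suffices. With separate sketches for the two outer factors, the total is $O((n\rho+k^2\rho^2)/\varepsilon^2)$. The coefficient of $n$ no longer depends on $k$.
- **Matching Lower Bounds:** Both terms are necessary, whatever the measurements and the decoder. They are also necessary in bits for nonlinear streaming algorithms. This answers the lower bound question in Sections 4 and 7 of [SPIC].
- **Recovery Guarantees:** We remove the factor $r^2$ from the embedding dimension for the $r$-th power and make the error proportional to row norms. The second change matters for recovery. When no community has more than $n/2$ vertices, the recovery condition of [SPIC] forces $m=\Omega(r^2n)$, whereas ours permits dimension $O(\log n)$ in dense models.

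The second compression is too coarse to approximate any single factor to accuracy $\varepsilon$. It succeeds because its noise is spread over $m$ directions, while the rest of the product responds to only about $\rho$ of them. Appendix A discusses earlier work and the origin of the tools we use.

## 2 NOTATIONS, MODEL, AND GOAL

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\mathrm{sr}(A)=\|A\|_F^2/\|A\|^2$. A matrix is *$\rho$-bounded* if $\|A\|\le1$ and $\|A\|_F^2\le\rho$, where $\rho\ge1$. Products of $\rho$-bounded matrices are $\rho$-bounded. For $\nu\ge2$, a random scalar, vector or matrix $Y$, and a linear map $W$, put
$$\|Y\|_\nu=(\mathbb E\|Y\|^\nu)^{1/\nu},\qquad \langle W\rangle_\nu^2=\|W\|_F^2+\nu\|W\|^2 .$$
A *sign sketch with $m$ rows* has independent uniform entries $\pm m^{-1/2}$. The letter $C$ denotes absolute constants, and logarithms are natural.

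**Compute model.** A *linear sketch of size $s$* is a random linear map from the entire input to $\mathbb R^s$, drawn independently of the input, together with an arbitrary decoder. A *one-pass algorithm* receives additive updates to integer entries, which stay bounded by $\mathrm{poly}(n,k,1/\varepsilon)$. We count the memory it keeps during the stream.

**Goal: AMMM.** Given $A_1,\dots,A_k\in\mathbb R^{n\times n}$ of stable rank at most $\rho$, output $\widetilde M$ with
$$\Pr\Big[\|\widetilde M-A_1\cdots A_k\|\le\varepsilon\prod_t\|A_t\|\Big]\ge1-\delta.\tag{2}$$
Let $\mathcal S_{\rm chain}$ be the least size of a linear sketch achieving (2). Let $\mathcal S_{\rm pow}$ be the least size when all factors equal one symmetric matrix. Put $\bar\rho=\rho+\log(1/\delta)$.

**Theorem 2.1** (Space complexity of AMMM). *There is an absolute $\varepsilon_0>0$ such that the following holds for $k\ge2$, $4\le\rho\le n$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/3$.*

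*(a) For matrix powers,*
$$\mathcal S_{\rm pow}=\Theta\Big(\min\Big\{n^2,\ \frac{n\rho+k^2\rho\bar\rho}{\varepsilon^2}\Big\}\Big).$$

*(b) For chains with $k\rho\le n$,*
$$\mathcal S_{\rm chain}=\Theta\Big(\min\Big\{n^2,\frac{n\rho}{\varepsilon^2}\Big\}+\min\Big\{kn^2,\frac{k^2\rho\bar\rho}{\varepsilon^2}\Big\}\Big).$$
*The upper bound holds for every $k$.*

*(c) One-pass algorithms attain these upper bounds in words of $O(\log(nk\bar\rho/\varepsilon))$ bits, including their random seeds. For $\delta=1/3$, the lower bounds hold in bits for every one-pass algorithm, even if each entry is updated at most once.*

The upper bounds are proved in §4 and Appendix B, and hold for all $\rho\ge1$ and $\varepsilon\in(0,1)$. The lower bounds are proved in §6.

## 3 SIGN SKETCHES, MOMENTS, AND THE ONE-STEP INEQUALITY

We begin with standard moment estimates, in a form that lets errors add in squares.

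**Lemma 3.1** (Adding independent noise). *Let $\xi$ have independent standard Gaussian entries or independent uniform signs. If $(u,W)$ is independent of $\xi$ and $\nu\ge2$, then*
$$\|u+W\xi\|_\nu^2\le\|u\|_\nu^2+2\big\|\langle W\rangle_\nu\big\|_\nu^2 .$$

**Lemma 3.2** (Norm estimates). *Let $\nu\ge2$, let $S$ be a sign sketch with $m\ge\nu$ rows, and let $Y$ be fixed.*

*(a) For any random matrix $E$ and an independent standard Gaussian vector $g$, $\|E\|_\nu\le2\nu^{-1/2}\|Eg\|_\nu$.*

*(b) $\big\|\|SY\|_F\big\|_\nu\le2\|Y\|_F$.*

*(c) If $Y$ is $m$-bounded, then $\|SY\|_\nu\le8$.*

*(d) An $n_1\times n_2$ matrix $H$ of independent signs or standard Gaussians satisfies $\big\|\|H\|_F\big\|_\nu^2\le2(n_1n_2+\nu)$ and $\|H\|_\nu\le8\sqrt{n_1+n_2+\nu}$.*

**Lemma 3.3** (One-step inequality). *Let $S$ be a sign sketch with $m\ge\nu\ge2$ rows, independent of $(u,W,x)$. Then*
$$\|u+W(S^\top S-I)x\|_\nu^2\le\|u\|_\nu^2+\frac{128}{m}\big\|\langle W\rangle_\nu\|x\|\big\|_\nu^2 .$$

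*Proofs.* Deferred to Appendix C. $\square$

We will apply Lemma 3.3 to vectorized matrices. For a matrix $V$ and a vector $z$, the map $Z\mapsto VZz$ is represented by $z^\top\otimes V$, so
$$\langle Z\mapsto VZz\rangle_\nu=\langle V\rangle_\nu\|z\|.\tag{3}$$

## 4 TWO-LEVEL APPROXIMATE MULTI-MATRIX MULTIPLICATION

### 4.1 SETUP AND THE INTERIOR SKETCH

Let $k\ge3$. The following subroutine reads only the interior factors.

---
**Subroutine A** TWO-LEVEL INTERIOR SKETCH

1. Draw independent sign sketches $S_1,\dots,S_{k-1}\in\mathbb R^{m\times n}$ and $G_2,\dots,G_{k-1}\in\mathbb R^{N\times m^2}$.
2. For $2\le t\le k-1$, write $X_t=S_{t-1}A_tS_t^\top$ and store only $G_t\operatorname{vec}X_t$.
3. To decode, define $\widehat X_t$ by $\operatorname{vec}\widehat X_t=G_t^\top G_t\operatorname{vec}X_t$.
4. Output $\Gamma=S_1^\top\widehat X_2\cdots\widehat X_{k-1}S_{k-1}$.
---

### 4.2 MAIN BOUND AND PROOF

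**Theorem 4.1** (Two-level AMMM). *Let $A_1,\dots,A_k$ be $\rho$-bounded, where $A_1$ and $A_k$ may be rectangular. If $\nu\ge\max\{\rho,2\}$, $m\ge1600k\nu$ and $N\ge2^{14}\rho m$, then*
$$\|A_1\Gamma A_k-A_1\cdots A_k\|_\nu\le160\sqrt{k\nu/m}.$$
*In particular, $O(k^2\rho\bar\rho/\varepsilon^2)$ stored numbers give error at most $\varepsilon$ with probability $1-\delta$.*

*Proof.* **Step 1: Follow one vector.** Fix a unit vector $v$. Put $y_{k-1}=v$ and $z_{k-1}=S_{k-1}v$, and define
$$z_t=\widehat X_{t+1}z_{t+1}\quad(1\le t\le k-2),\qquad y_{t-1}=A_tS_t^\top z_t\quad(1\le t\le k-1).$$
Thus $y_0=A_1\Gamma v$. For $1\le t\le k-2$, set
$$w_t=(\widehat X_{t+1}-X_{t+1})z_{t+1},\qquad b_t=\rho^{-1/2}\|A_{t+1}S_{t+1}^\top\|_F\,\|z_{t+1}\|,$$
and set $w_{k-1}=0$, $b_{k-1}=0$. Then $z_t=S_ty_t+w_t$. Substituting this into the definition of $y_{t-1}$ and iterating gives
$$y_j-A_{j+1}\cdots A_{k-1}v=\sum_{t=j+1}^{k-1}\Big[W_t(S_t^\top S_t-I)y_t+W_tS_t^\top w_t\Big],\tag{4}$$
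where $W_t=A_{j+1}\cdots A_t$ is deterministic and $\rho$-bounded.

Reveal the sketches in the order
$$S_{k-1};\quad S_{k-2},G_{k-1};\quad\dots;\quad S_1,G_2 .$$
Let $\mathcal F_t$ be generated by those revealed before $S_t$. The variables $y_t$, $z_{t+1}$ and $b_t$ are $\mathcal F_t$-measurable. Write $\|\cdot\|_{\mu|t}$ for moments conditional on $\mathcal F_t$.

**Step 2: The second compression is stable.** Let $t\le k-2$. Lemma 3.2(b), applied to $S_t$, gives
$$\big\|\,\|X_{t+1}\|_F\|z_{t+1}\|\,\big\|_{2\nu|t}\le2\sqrt\rho\,b_t.\tag{5}$$
Apply Lemma 3.3 to $G_{t+1}$ with exponent $2\nu$, using (3) with $V=I_m$. We obtain
$$\|w_t\|_{2\nu|t}^2\le\frac{128}{N}(m+2\nu)\,4\rho b_t^2\le\frac{b_t^2}{16}.$$
This also holds for $t=k-1$. For $2\le t\le k-1$, Cauchy–Schwarz and Lemma 3.2(b) now give
$$\|b_{t-1}\|_{\nu|t}\le2\|z_t\|_{2\nu|t}\le4\|y_t\|+b_t/2 .$$
Hence
$$\|b_{t-1}\|_\nu\le4\|y_t\|_\nu+\tfrac12\|b_t\|_\nu.\tag{6}$$

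**Step 3: Errors add in squares.** We prove by downward induction on $j$ that
$$\|y_j-A_{j+1}\cdots A_{k-1}v\|_\nu\le40\sqrt{k\nu/m}\le1.\tag{7}$$
For $j=k-1$ the left side is zero. Suppose (7) holds for all indices above $j$. Then $\|y_t\|_\nu\le2$ for $t>j$, and (6) gives $\|b_t\|_\nu\le16$ for $t>j$.

Add the terms of (4) in the order in which the sketches are revealed. Each addition is an instance of Lemma 3.3, with the current partial sum as $u$. Since $\langle W_t\rangle_\nu^2\le2\nu$, the first term with index $t$ raises the squared moment by at most
$$\frac{128}{m}\cdot2\nu\cdot4=\frac{1024\nu}{m}.$$
For the second term, the fresh sketch is $G_{t+1}$ and the linear map is $Z\mapsto W_tS_t^\top Zz_{t+1}$. Lemma 3.2(b,c) gives
$$\big\|\langle W_tS_t^\top\rangle_\nu\big\|_{2\nu}^2\le4\rho+64\nu\le68\nu .$$
By (3), (5) and conditional Cauchy–Schwarz, the increase is at most
$$\frac{128}{N}\cdot68\nu\cdot4\rho\,\|b_t\|_\nu^2\le\frac{544\nu}{m}.$$
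The total is less than $1600k\nu/m$, which proves (7).

**Step 4: Pass to the operator norm.** Let $E=A_1\Gamma A_k-A_1\cdots A_k$. Apply (7) with $j=0$ to the vector $A_kg$, conditionally on $g$. Lemma 3.1 gives $\|A_kg\|_\nu\le2\sqrt\nu$, so
$$\|Eg\|_\nu\le80\sqrt\nu\,\sqrt{k\nu/m}.\tag{8}$$
Lemma 3.2(a) yields the moment bound.

Finally, take $\nu$ to be the least even integer at least $\bar\rho$, $m=\lceil(160e)^2k\nu/\varepsilon^2\rceil$ and $N=\lceil2^{14}\rho m\rceil$. Markov's inequality gives $\Pr[\|E\|>\varepsilon]\le e^{-\nu}\le\delta$. The storage is $(k-2)N$. $\square$

Omitting the terms $w_t$ shows that the original estimator (1) also needs only $m=O(k\bar\rho/\varepsilon^2)$.

### 4.3 THE OUTER FACTORS

**Lemma 4.2** (Approximating one matrix). *If $A\in\mathbb R^{n\times n}$ has stable rank at most $\rho$, a linear sketch of size $O(\rho(n+\log(1/\delta))/\varepsilon^2)$ yields $\bar A$ such that, with probability $1-\delta$, $\|\bar A-A\|\le\varepsilon\|A\|$ and the singular values satisfy $\sigma_i(\bar A)\le\sigma_i(A)$ for all $i$.*

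*Proof.* Let $\mu$ be the least even integer at least $n+\log(1/\delta)$. Store $G\operatorname{vec}A$ for a sign sketch with $N_0\ge\mu$ rows, and put $\operatorname{vec}\widehat A=G^\top G\operatorname{vec}A$. Lemmas 3.2(a) and 3.3, with (3) and $\|g\|_\mu\le2\sqrt\mu$, give
$$\|\widehat A-A\|_\mu\le64\sqrt{\mu/N_0}\,\|A\|_F .$$
For $N_0=\lceil C\rho\mu/\varepsilon^2\rceil$, we therefore have $\|\widehat A-A\|\le\varepsilon\|A\|/4$ with probability $1-\delta$.

Obtain $\bar A$ by replacing each singular value $\sigma$ of $\widehat A$ by $(\sigma-\tau)_+$, where $\tau=\varepsilon\|\widehat A\|/2$. On the above event, $\varepsilon\|A\|/4\le\tau\le3\varepsilon\|A\|/4$. The triangle inequality and Weyl's inequality give the two claims. $\square$

*Proof of the upper bounds in Theorem 2.1(a,b).* Apply Lemma 4.2 to $A_1$ and $A_k$, run Subroutine A independently, and output $\bar A_1\Gamma\bar A_k$. For $k=2$, take $\Gamma=I$.

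The procedure is positively homogeneous in each factor, so we may assume all factors have norm one. With probability $1-2\delta$, the matrices $\bar A_1,\bar A_k$ are $\rho$-bounded, and substituting them changes the product by at most $2\varepsilon$. Conditionally on them, Theorem 4.1 applies. Run the procedure with $\varepsilon/3$ and $\delta/3$ to get (2).

The minima come from storing the outer factors, the interior factors, or the single matrix in (a) exactly whenever that is cheaper. The term $\rho\log(1/\delta)/\varepsilon^2$ of Lemma 4.2 is absorbed by the term containing $\bar\rho$. $\square$

## 5 FROM TWO-LEVEL AMMM TO STREAMING CLUSTERING

Let $B$ be symmetric, and write $B_i$ and $B^r_i$ for the rows of $B$ and $B^r$. Theorem 2.1 already preserves all row distances of $B^r$ within $\sqrt2\,\varepsilon\|B\|^r$, which is the form of guarantee in Theorem 5.3 of [SPIC]. Rows are often much shorter than the operator norm, so we prove a finer statement.

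### 5.1 MAIN STREAMING THEOREM

**Theorem 5.1** (Row distance preservation). *Let $r\ge2$ and $\varepsilon,\delta\in(0,1/2)$. Suppose $\mathrm{sr}(B)\le\rho$ and $\mathrm{sr}(B^{r-1})\le\rho'$; the choice $\rho'=\rho$ is always valid. For some*
$$m_0=O\Big(\rho+\frac{\rho'+\log(n/\delta)}{\varepsilon^2}\Big),$$
*a linear sketch of size $2nm_0+O(r^2\rho\bar\rho/\varepsilon^2)$ yields $\phi_1,\dots,\phi_n\in\mathbb R^{m_0}$ such that, with probability $1-\delta$, for all $i,j$,*
$$\Big|\|\phi_i-\phi_j\|-\|B^r_i-B^r_j\|\Big|\le\varepsilon\,\|B_i-B_j\|\,\|B\|^{r-1}.\tag{9}$$

*Proof.* By homogeneity assume $\|B\|=1$, and put $\eta=\varepsilon/10$. Store $SB$ and $S'B$ for independent sign sketches with $m_0$ rows, where $m_0$ is even. Let $\mu$ be the least even integer at least $\log(32n^2/\delta)$, and let $\Psi=S'B^{r-1}S^\top$.

For $r\le3$, the stored matrices determine $\Psi$. For $r\ge4$, write $\Psi=(S'B)B^{r-3}(SB)^\top$. By Lemma 3.2(b,c) and Markov's inequality, $SB/22$ and $S'B/22$ are $\rho$-bounded except with probability $4e^{-\mu}$. An independent run of Subroutine A then gives $\widehat\Psi$ with $\|\widehat\Psi-\Psi\|\le\eta$, except with probability $\delta/2$. Output $\phi_i=\widehat\Psi SBe_i$.

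Fix a pair, and put $x=B(e_i-e_j)$ and $y=B^{r-1}S^\top Sx$. Each of the following fails with probability at most $e^{-\mu}$:
$$\|Sx\|\le2e\|x\|,\qquad\|y-B^{r-1}x\|\le\eta\|x\|,\qquad\big|\|S'y\|^2-\|y\|^2\big|\le\eta\|y\|^2 .$$
The first follows from Lemma 3.2(b). The second follows from Lemma 3.3 with $W=B^{r-1}$, since $\langle W\rangle_\mu^2\le\rho'+\mu$. The third follows from Lemma 3.3 with $W=y^\top$, conditionally on $S$.

Since $\phi_i-\phi_j=S'y+(\widehat\Psi-\Psi)Sx$ and $\|y\|\le2\|x\|$, the error in (9) is at most $(2e+3)\eta\|x\|\le\varepsilon\|x\|$. A union bound over pairs finishes the proof. $\square$

### 5.2 LARGEST-CLUSTER RECOVERY

We use the block model of [SPIC], with edge probabilities $p>q$ and largest community $C_*$ of size $s_*$. The centered adjacency matrix is $B=A-q\mathbf 1\mathbf 1^\top=L+R$, where $L_{ij}=p-q$ within a community and $L_{ij}=0$ otherwise. Put
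$$\lambda=(p-q)s_*,\qquad\Delta_r=\lambda^r/\sqrt{s_*},\qquad\kappa=n/s_*,\qquad\theta=p/(p-q)^2 .$$
Assumption 3.2 of [SPIC] says that row distances of $B^r$ are at most $a\Delta_r$ within communities and at least $b\Delta_r$ across communities.

**Corollary 5.2** (Recovery). *Fix constants $a<b$ and $C_0$, and let $r\ge\max\{2,\log n\}$. Suppose that the above separation holds for pairs meeting $C_*$, and that $\|R\|\le C_0\sqrt{np}\le\lambda/(8r)$. Then one pass yields an embedding of dimension*
$$m_0=O\big(\kappa\theta(\kappa+\log n)\big)$$
*in which, with probability $1-1/n$, single linkage at $\frac{a+b}2\Delta_r$ returns $C_*$ as a cluster. The sketch size is $2nm_0+O(r^2\kappa^3\theta^2(\kappa^2\theta+\log n))$. If the separation holds for all pairs, every community is returned.*

*Proof.* Deferred to Appendix C. $\square$

The bound $\|R\|\le C_0\sqrt{np}$ holds with high probability when $np\ge\log n$ (Lei & Rinaldo, 2015, Theorem 5.2).

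**Comparison with the earlier condition.** For recovery, Theorem 5.3 of [SPIC] requires $m\gtrsim\mathrm{sr}(B)/\varepsilon^2$ and
$$\sqrt2\big((1+2\varepsilon)^{r-1}-1\big)\|B\|^r\le(b-a)\Delta_r/4 .$$
Suppose $s_*\le n/2$, so that at least $n^2/2$ ordered pairs cross communities. Since
$$\sum_{i,j}\|B^r_i-B^r_j\|^2\le2n\|B^r\|_F^2\le2n\,\mathrm{sr}(B)\|B\|^{2r},$$
its Assumption 3.2 implies $b\Delta_r\le2\sqrt{\mathrm{sr}(B)/n}\,\|B\|^r$. The condition therefore forces $\mathrm{sr}(B)/\varepsilon^2\ge32(r-1)^2n$.

**Takeaway.** For fixed $p,q$, $s_*=\Theta(n)$ and $r=\lceil\log n\rceil$, one pass suffices with $O(\log n)$ coordinates per vertex and $O(n\log n)$ numbers in all. In [SPIC], this dimension is obtained only with $r$ passes.

## 6 MATCHING SPACE LOWER BOUNDS

Each hard input is the sum of a linear function of a random vector $x\in\mathbb R^D$ and a part determined by an independent query $\omega$. The product will reveal a random projection of $x$. We first show that answering such queries requires space $\Omega(D)$.

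### 6.1 RANDOM QUERIES AND PERTURBED PROJECTIONS

In the *bit model*, $x$ has independent uniform signs and the message $\mathcal M$ is an $s$-bit function of $x$. In the *linear model*, $x$ is standard Gaussian and $\mathcal M$ consists of $s$ linear functions of $x$.

**Lemma 6.1** (Random queries). *Let $J=J_\omega\in\mathbb R^{D'\times D}$ satisfy $JJ^\top=I$ and $\mathbb EJ^\top J=(D'/D)I$. Put $T=Jx$, and let $\widehat T$ be a function of $(\mathcal M,\omega)$.*

*(a) In either model, if $\|\widehat T-T\|\le\sqrt{D'}/10$ with probability at least $0.99$, then $s\ge D/100$.*

*(b) In the linear model, if $\nu\ge4$ and $\max_i|\widehat T_i-T_i|\le\sqrt\nu/100$ with probability at least $1-2e^{-\nu}$, then $s\ge D/4$.*

**Lemma 6.2** (Perturbed projections). *Let $P$ be an orthogonal projection, $P^\perp=I-P$, $B=P+X$ and $\xi=\|X\|$.*

*(a) If $X$ is skew-symmetric, then $\|B\|\le e^{\xi^2}$.*

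*(b) If $X$ is symmetric, $\xi\le1/4$ and $\beta:=\|PXP\|+2\xi^2\le1/k$, then $\|B\|^k\le e$ and*
$$\|PB^kP-P-kPXP\|\le e(k^2\beta^2+k\xi^2).$$

*(c) If $X$ is symmetric, $\xi\le1/4$, $P=uu^\top$ and $u^\top Xu=0$, then for every $k\ge2$,*
$$\big\|P^\perp B^ku/\|B\|^k-Xu\big\|\le2\xi^2 .$$

*Proofs.* Deferred to Appendix C. $\square$

### 6.2 THREE HARD INSTANCES

**Theorem 6.3** (Lower bounds). *For $k\ge2$, $4\le\rho\le n$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/3$,*
$$\mathcal S_{\rm pow}\gtrsim\min\{n^2,n\rho/\varepsilon^2\},\tag{10}$$
$$\mathcal S_{\rm pow}\gtrsim\min\{n^2,k^2\rho\bar\rho/\varepsilon^2\},\tag{11}$$
$$\mathcal S_{\rm chain}\gtrsim k\min\{n^2,\min(n,k\rho)\,\bar\rho/\varepsilon^2\}.\tag{12}$$
*With $\rho$ in place of $\bar\rho$, the same bounds hold in bits for one-pass algorithms.*

Since $\mathcal S_{\rm chain}\ge\mathcal S_{\rm pow}$, this gives all the lower bounds in Theorem 2.1.

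*Proof.* **Conventions.** We use a parameter $\nu\ge\rho$ in two ways.

- To prove the bounds with $\rho$ in place of $\bar\rho$, take $\nu=\rho$ and use Lemma 6.1(a). Here we may assume $\delta\le1/200$. Indeed, run a constant odd number of copies and select the output with least median distance to the outputs. If a majority are correct, its error is at most three times the allowed error.
- If $\log(1/\delta)>\rho$, also take $\nu=\log(1/\delta)$ in the linear model and use Lemma 6.1(b).

Choose a large constant $\Lambda$, then a small constant $c$, and then $\varepsilon_0\le c$ small enough. Constants $C$ do not depend on these choices. Each instance has a scale $\sigma$. The notation $\sigma\approx\sigma_0$ means that $\sigma\in[\sigma_0/2,\sigma_0]$ and $1/\sigma$ is an integer. After multiplication by $1/\sigma$, the inputs in the bit model have integer entries of polynomial size.

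An estimate is *typical* if it fails with probability at most $10^{-3}e^{-\nu}$. By Markov's inequality, $\|Y\|\le C\|Y\|_\nu$ is typical. Each instance uses at most five typical estimates.

In the bit model, stream the part depending on $x$ first and let $\mathcal M$ be the memory state. The query part will have disjoint support. In the linear model, let $\mathcal M$ be the sketch of the part depending on $x$. In both cases, $\mathcal M$, $\omega$ and the algorithm's coins determine $\widetilde M$. We fix the coins by averaging.

Put $d=\lfloor\rho/4\rfloor\ge\rho/8$. Each factor involving $x$ will have the form $P+X$, where $P$ is a nonzero coordinate projection of rank at most $2d$ and $X$ has zero diagonal. Such a factor has norm at least one. Its stable rank is therefore at most $\rho$ whenever $\|X\|_F^2\le\rho/2$.

For a rectangular matrix $H$, write
$$H^\pm=\begin{pmatrix}0&H\\\pm H^\top&0\end{pmatrix}.$$
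Inputs are padded with zeros to order $n$.

**Instance 1: Reading a row.** Let $\nu=\rho$, $n'=\lfloor n/2\rfloor$ and $h=\min\{n',\lfloor c\rho/\varepsilon^2\rfloor\}$. View $x$ as an $h\times n'$ matrix, and put $X=\sigma x^+$ with $\sigma\approx\Lambda\varepsilon/\sqrt n$. The query is a uniform $i\in[h]$, the target $T$ is row $i$ of $x$, and the input is $B=e_ie_i^\top+X$.

By Lemma 3.2(d), typically
$$\|X\|_F^2\le C\Lambda^2(c\rho+\varepsilon^2)\le\rho/2,\qquad\|X\|\le C\Lambda\varepsilon\le1/4 .$$
A correct output satisfies $\big\|\widetilde M/\|\widetilde M\|-B^k/\|B\|^k\big\|\le2\varepsilon$. By Lemma 6.2(c), it determines $Xe_i$ within $2\varepsilon+C\Lambda^2\varepsilon^2\le3\varepsilon$. It thus determines $T$ within $6\sqrt n/\Lambda\le\sqrt{n'}/10$. Lemma 6.1(a), with $D=hn'$, proves (10).

In the next two instances, $T$ is a $d\times d$ matrix, and we will obtain
$$\|\widehat T-T\|\le C\sqrt\nu/\Lambda\le\sqrt\nu/100.\tag{13}$$
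This bounds every entry, as Lemma 6.1(b) requires. For $\nu=\rho\le8d$, it also bounds the Frobenius error by $d/10$, as Lemma 6.1(a) requires.

**Instance 2: A power amplifies a tile.** Let $w$ be the largest multiple of $d$ not exceeding $\min\{n/2,\,ck\sqrt{\rho\nu}/\varepsilon\}$. This minimum is at least $d$, so $w$ is at least half of it. View $x$ as a $w\times w$ matrix divided into $d\times d$ tiles. Put $X=\sigma x^+$ with $\sigma\approx\Lambda\varepsilon/(k\sqrt\nu)$.

The query selects a uniform tile $T$. Let $P$ project onto the $2d$ coordinates of $x^+$ indexing its rows and columns, and let $B=P+X$. By Lemma 3.2(d), typically
$$\begin{aligned}
\|X\|_F^2&\le C\sigma^2(w^2+\nu)\le C\Lambda^2(c^2\rho+\varepsilon^2)\le\rho/2,\\
k\|X\|^2&\le Ck\sigma^2(w+\nu)\le C\Lambda^2(c\varepsilon+\varepsilon^2)\le\varepsilon,\\
k\|PXP\|&\le Ck\sigma\sqrt\nu\le C\Lambda\varepsilon .
\end{aligned}$$
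By Lemma 6.2(b), $\|B\|^k\le e$, and the selected block of $B^k$ is within $C\varepsilon$ of $k\sigma T$. Dividing that block of $\widetilde M$ by $k\sigma$ gives (13). Since $D=w^2$, this proves (11).

**Instance 3: A chain sums independent tiles.** Put $h=\min\{n,k\rho\}$ and $k'=\lfloor k/2\rfloor$. Let $w$ be the largest multiple of $d$ not exceeding
$$\min\{n/2,\ c\nu/\varepsilon^2,\ c\sqrt{h\nu}/\varepsilon\}.$$
Again $w$ is at least half this minimum. Put $\ell=\max\{1,\lfloor h/(2w)\rfloor\}$. Then $2\ell w\le n$ and $\ell\le4k$. Also $\ell w^2$ lies between $\max\{w^2,hw/4\}$ and $\max\{w^2,hw/2\}$, so
$$\min\{n^2,h\nu/\varepsilon^2\}\lesssim\ell w^2\le ch\nu/\varepsilon^2.\tag{14}$$

Let $x$ consist of $w\times w$ matrices $x_{tj}$, for $t\le k'$ and $j\le\ell$. Define
$$X_t=\sigma\operatorname{diag}(x_{t1}^-,\dots,x_{t\ell}^-),\qquad\sigma\approx\Lambda\varepsilon/\sqrt{k\nu}.$$
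Independently for each $t$, the query selects a uniform $d\times d$ tile $H_t$ from $x_{t1},\dots,x_{t\ell}$ and a uniform sign $\tau_t$. The target is
$$T=\frac1{\sqrt{k'}}\sum_t\tau_tH_t .$$
The corresponding $J$ has orthonormal rows. Averaging over the signs and tiles gives $\mathbb EJ^\top J=(d^2/D)I$, where $D=k'\ell w^2$.

Let $U_t,V_t\in\mathbb R^{n\times d}$ consist of the coordinate vectors indexing the rows and columns of $H_t$ in $X_t$. Put $Q_t=[U_t,\ \tau_tV_t]$ and $Q_{k'+1}=Q_1$. The input is
$$A_{2t-1}=Q_tQ_t^\top+X_t,\qquad A_{2t}=Q_tQ_{t+1}^\top,$$
followed by $Q_1Q_1^\top$ if $k$ is odd. Factors not involving $x$ have norm one and rank $2d$. Direct multiplication gives
$$Q_1^\top A_1\cdots A_kQ_1=\prod_{t=1}^{k'}(I+E_t),\qquad E_t=\sigma\tau_tH_t^-.\tag{15}$$

*The input is admissible and its norms have bounded product.* Condition on $\omega$, and let $X_t^\circ$ be the diagonal block of $X_t$ containing the selected tile. A maximum of at most $4k^2$ variables has $k\nu$-th moment norm at most twice the largest individual one. Use Lemma 3.2(d) with exponent $k\nu$ for the maxima below, and with exponent $2\nu$ for the sum. With (14), typically
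$$\begin{aligned}
\max_t\|X_t\|_F^2&\le C\sigma^2(\ell w^2+k\nu)\le C\Lambda^2(c\rho+\varepsilon^2)\le\rho/2,\\
\max_t\|X_t\|^2&\le C\sigma^2(w+k\nu)\le C\Lambda^2(c+\varepsilon^2)\le1,\\
\sum_t\|X_t^\circ\|^2&\le Ck\sigma^2(w+\nu)\le C\Lambda^2(c+\varepsilon^2)\le1 .
\end{aligned}$$
The unselected blocks of $A_{2t-1}$ have norm at most one. By Lemma 6.2(a), its selected block has norm at most $\exp(\|X_t^\circ\|^2)$. Hence $\prod_t\|A_t\|\le e$. This is the step that uses skew symmetry.

*The product is nearly linear.* Fix a unit vector $v$, and put $y_t=(I+E_t)\cdots(I+E_{k'})v$ and $y_{k'+1}=v$. For fixed $y$,
$$\langle H_t\mapsto E_ty\rangle_\nu^2\le\sigma^2(d+\nu)\|y\|^2\le2\sigma^2\nu\|y\|^2 .$$
Put $\zeta=4k\sigma^2\nu\le4\Lambda^2\varepsilon^2$. We apply Lemma 3.1 in decreasing order of $t$, first to $y_t=y_{t+1}+E_ty_{t+1}$, then to $y_t-v=\sum_{j\ge t}E_jy_{j+1}$, and then to the last sum below. This gives, in turn,
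$$\|y_t\|_\nu^2\le e^\zeta\le2,\qquad\|y_t-v\|_\nu^2\le2\zeta,\qquad\Big\|\sum_tE_t(y_{t+1}-v)\Big\|_\nu^2\le2\zeta^2 .$$
The last sum equals $\big(\prod_t(I+E_t)-I-\sum_tE_t\big)v$. Since $2d\le\nu$, Lemma 3.2(a) shows that typically
$$\Big\|\prod_t(I+E_t)-I-\sum_tE_t\Big\|\le C\zeta\le\varepsilon .$$
By (15), the upper right block of $Q_1^\top\widetilde MQ_1$ is within $(e+1)\varepsilon$ of $\sigma\sqrt{k'}\,T$. This gives (13). Lemma 6.1 and (14) now prove (12). $\square$

## 7 CONCLUSION

We have determined the linear sketch complexity of AMMM up to a constant factor for all matrix powers and for chains with $k\rho\le n$. At constant failure probability, the one-pass bit complexity in these ranges is determined up to the word size. The same sketch gives power iteration embeddings whose dimension does not grow with the power.

For distinct factors with $k\rho>n$, the bound (12) need not match our upper bound, and that range remains open. Our clustering corollary keeps the separation assumption of [SPIC], and our lower bounds concern matrix approximation rather than block model recovery. We have not optimized update time or decoding cost; sparse versions of Subroutine A are a natural next step.

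## A RELATED WORK

The problem, the interleaved product (1), and its use for clustering come from [SPIC], which builds on Cohen et al. (2016). Square-root accumulation of error is known for compositions of Johnson–Lindenstrauss maps (Ahle & Knudsen, 2019), and related linear scaling holds for tensor train sketches (Cazeaux et al., 2026). Heddes et al. (2026) sketch acyclic tensor networks, including chains, with error relative to the product of Frobenius norms. That product can exceed the scale in (2) by $\rho^{k/2}$. Chang & Yang (2026) imitate power iteration in one pass with the goal of low-rank approximation. Two-sided sketches are used for eigenvalue estimation by Andoni & Nguyen (2013) and Swartworth & Woodruff (2023). The closest precedent we know for a second compression is Bakshi & Tang (2023), who combine row and column sampling with entrywise sparsification in a data-dependent sampling model.

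On the lower bound side, Clarkson & Woodruff (2009) treat two factors with Frobenius error. Li & Woodruff (2016) show that estimating the operator norm of a $(d/\gamma^2)\times d$ matrix within $1+\gamma$ takes $\Omega(d^2/\gamma^2)$ measurements. Taking $\gamma\asymp\varepsilon/k$ gives a bound of the same shape as (11), but only for $n\gtrsim k^2\rho/\varepsilon^2$, where (10) already dominates it.

Our tools are established ones. Adding squared moments along a random product follows the uniform smoothness method of Huang et al. (2020). Lemma 3.3 uses standard decoupling (Vershynin, 2018, §6.1). Lemma 4.2 is the familiar soft-thresholding estimator, as in Koltchinskii et al. (2011). The entropy step in Lemma 6.1 is that of Impagliazzo et al. (2014), and reducing randomness through moments follows Clarkson & Woodruff (2009).

## B STREAMING UPDATES

An update adding $w$ to entry $(i,j)$ of an interior factor $A_t$ adds
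$$w\,G_t\operatorname{vec}\big((S_{t-1}e_i)(S_te_j)^\top\big)$$
to its stored vector. Each coordinate can be accumulated term by term, so $X_t$ is never formed. The other sketches are updated in the same way. For graphs, the sketch of $-q\mathbf 1\mathbf 1^\top$ is added once. If normalizing constants are postponed to decoding, every counter is an integer of $O(\log(nk\bar\rho/\varepsilon))$ bits.

It remains to store the signs. For even $\nu$, the quantity $\|Eg\|^\nu$ in (8) is a polynomial of degree at most $2\nu$ in the entries of each sketch. Its expectation is unchanged if different sketches are independent and the signs within each are $2\nu$-wise independent. Lemma 3.2(a) holds for every distribution of $E$, so Theorem 4.1 remains valid. The standard construction by polynomials over a field of characteristic two uses $O(\nu)$ words per sketch, or $O(k\bar\rho)$ words in all.

Likewise, $2\mu$-wise independence suffices in Lemma 4.2, and $2m_0$-wise independence suffices for $S,S'$ in Theorem 5.1. In each case the seed is at most a constant multiple of the size of the counters it serves. This proves the upper bounds in Theorem 2.1(c).

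## C DEFERRED PROOFS

**Lemma 3.1 Adding independent noise.**

*Proof.* First fix $u$ and $W\ne0$. Put $Y_t=u+\sqrt t\,Wg$ and $f(t)=\mathbb E\|Y_t\|^\nu$. Gaussian integration by parts and Jensen's inequality give
$$f'(t)=\frac\nu2\,\mathbb E\Big[\|Y_t\|^{\nu-2}\|W\|_F^2+(\nu-2)\|Y_t\|^{\nu-4}\|W^\top Y_t\|^2\Big]\le\frac\nu2\langle W\rangle_\nu^2f(t)^{1-2/\nu}.$$
Thus $(f^{2/\nu})'\le\langle W\rangle_\nu^2$, and $\|u+Wg\|_\nu^2\le\|u\|^2+\langle W\rangle_\nu^2$.

A sign vector can be written as $\sqrt{\pi/2}\,\mathbb E[g\mid\operatorname{sign}g]$. By Jensen's inequality, the same bound holds for signs with a factor $\pi/2\le2$ on the second term. For random $(u,W)$, condition on them and use the triangle inequality in $L^{\nu/2}$. $\square$

**Lemma 3.2 Norm estimates.**

*Proof.* (a) If $v$ is a top right singular vector of $E$, then $\|Eg\|\ge\|E\|\,|v^\top g|$. Given $E$, the variable $v^\top g$ is standard Gaussian, and its $L^\nu$ norm is at least $\sqrt\nu/2$.

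(b) As a linear map of the signs, $SY$ has squared Frobenius norm $\|Y\|_F^2$ and squared operator norm $\|Y\|^2/m$. Apply Lemma 3.1.

(c) By (a), (b) and Lemma 3.1, all with exponent $m$, we have $\|SY\|_\nu\le\|SY\|_m\le4m^{-1/2}\|Yg\|_m\le8$.

(d) The first claim is Lemma 3.1 with $W=I$. For the second, put $\mu=n_1+n_2+\nu$. Lemma 3.1 and (3) give $\|Hg\|_\mu^2\le2(n_1+\mu)\cdot2(n_2+\mu)\le16\mu^2$. Apply (a) with exponent $\mu$. $\square$

**Lemma 3.3 One-step inequality.**

*Proof.* Fix $(u,W,x)$. Let $\Pi$ be a diagonal matrix with independent uniform $\{0,1\}$ entries. Since $S^\top S$ has unit diagonal,
$$S^\top S-I=4\,\mathbb E_\Pi\big[\Pi S^\top S(I-\Pi)\big].$$
Let $S'$ be an independent copy of $S$. For fixed $\Pi$, the matrix in brackets has the same law as
$$\Pi S'^\top S(I-\Pi)=\mathbb E\big[S'^\top S\mid S'\Pi,\ S(I-\Pi)\big].$$
Two applications of Jensen's inequality give
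$$\|u+W(S^\top S-I)x\|_\nu\le\|u+4WS'^\top Sx\|_\nu .$$
Apply Lemma 3.1 to the signs of $S'$, using (3). The square of the right side is at most $\|u\|^2+32\langle W\rangle_\nu^2\|Sx\|_\nu^2/m$, and Lemma 3.2(b) gives $\|Sx\|_\nu^2\le4\|x\|^2$. For random $(u,W,x)$, condition on them and use the triangle inequality in $L^{\nu/2}$. $\square$

**Corollary 5.2 Recovery.**

*Proof.* Constants here may depend on $a,b,C_0$. The nonzero eigenvalues of $L$ are $(p-q)$ times the community sizes. Hence $\|B\|\ge7\lambda/8$ and $\|B\|^{r-1}\le2\lambda^{r-1}$. Every row satisfies
$$\|B_i\|\le(p-q)\sqrt{s_*}+\|R\|\le C\sqrt{np}.$$
We may therefore take $\rho=Cn^2p/\lambda^2=C\kappa^2\theta$.

By Weyl's inequality, $\sigma_j(B)>\|B\|/2$ implies $\sigma_j(L)\ge\lambda/4$. At most $4\kappa$ communities have size at least $s_*/4$, so there are at most $4\kappa$ such indices. It follows that
$$\mathrm{sr}(B^{r-1})\le4\kappa+n4^{1-r}\le8\kappa .$$
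Apply Theorem 5.1 with $\rho'=8\kappa$, $\delta=1/(3n)$ and $\varepsilon=c/\sqrt{\kappa\theta}$. The error in (9) is at most $C\varepsilon\sqrt{np}\,\lambda^{r-1}=Cc\Delta_r$. For small $c$ this is less than $(b-a)\Delta_r/2$, so every pair covered by the separation hypothesis lies on the correct side of the threshold. Substitution gives the stated sizes. $\square$

**Lemma 6.1 Random queries.**

*Proof.* (a) Put $\bar x=\mathbb E[x\mid\mathcal M]$. In the linear model, $\bar x=\Pi x$ for an orthogonal projection $\Pi$ of rank at most $s$, so $\mathbb E\|\bar x\|^2\le s$. In the bit model, Pinsker's inequality and independence of the coordinates give
$$\mathbb E\|\bar x\|^2\le2\sum_iI(x_i;\mathcal M)\le2I(x;\mathcal M)\le2s .$$
Let $u=\widehat T/\|\widehat T\|$, or any fixed unit vector if $\widehat T=0$. Since $\omega$ is independent of $(x,\mathcal M)$,
$$\mathbb E\,u^\top T=\mathbb E\,u^\top J\bar x\le(\mathbb E\|J\bar x\|^2)^{1/2}\le\sqrt{2sD'/D}.$$

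On the other hand, $\mathbb E\|T\|^2=D'$ and $\mathbb E\|T\|^4\le3D'^2$. Hölder's inequality gives $\mathbb E\|T\|\ge\sqrt{D'/3}$. On success, $u^\top T\ge\|T\|-\sqrt{D'}/5$, and always $u^\top T\ge-\|T\|$. By Cauchy–Schwarz on the failure event,
$$\mathbb E\,u^\top T\ge(3^{-1/2}-0.2-0.2)\sqrt{D'}\ge0.17\sqrt{D'}.$$
Comparing the two bounds gives $s\ge D/100$.

(b) Suppose $s<D/4$. Given $(\mathcal M,\omega)$, the vector $T$ is Gaussian with covariance $I-J\Pi J^\top$. We have $\mathbb E\operatorname{tr}(J\Pi J^\top)\le D'/4$. By Markov's inequality, with probability at least $1/2$ over $\omega$ some coordinate has conditional variance at least $1/2$.

Among intervals of a given length, a Gaussian puts the most mass on the one centered at its mean. Using $\Pr[|g_1|>t]\ge\frac12e^{-t^2}$, the failure probability is therefore at least
$$\tfrac12\Pr\big[|g_1|>\sqrt{2\nu}/100\big]\ge\tfrac14e^{-\nu/5000}>2e^{-\nu},$$
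a contradiction. $\square$

**Lemma 6.2 Perturbed projections.**

*Proof.* For a unit vector $z$, write $z_1=Pz$ and $z_2=P^\perp z$.

(a) Skew symmetry gives $z_1^\top Xz_1=0$. Hence
$$\|Bz\|^2\le\|z_1\|^2+2\xi\|z_1\|\|z_2\|+\xi^2\le1+2\xi^2\le e^{2\xi^2}.$$

(b) Since $2\xi\|z_1\|\|z_2\|\le2\xi^2\|z_1\|^2+\frac12\|z_2\|^2$,
$$|z^\top Bz|\le(1+\beta)\|z_1\|^2+\tfrac34\|z_2\|^2.\tag{16}$$
Thus $\|B\|\le1+\beta$, and $\|B\|^j\le e$ for $j\le k$. Put $Y_j=PB^jP$. Then
$$Y_{j+1}-Y_j=PXP\,Y_j+PXP^\perp B^jP .$$
The last term vanishes for $j=0$. For $1\le j<k$ its norm is at most $e\xi^2$, because $P^\perp B=P^\perp X$. Each increment therefore has norm at most $e\beta$, and $\|Y_j-P\|\le ek\beta$. Each increment consequently differs from $PXP$ by at most $ek\beta^2+e\xi^2$. Sum over $j<k$.

(c) Inequality (16) does not use $\beta\le1/k$. Together with $u^\top Bu=1$, it gives $\lambda:=\|B\|\in[1,1+2\xi^2]$. Since $B\succeq-\xi I$, the number $\lambda$ is an eigenvalue of $B$. A corresponding unit eigenvector $v$ satisfies $\lambda P^\perp v=P^\perp Xv$, so $(u^\top v)^2\ge1-\xi^2$.

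The spectral decomposition then gives $u^\top B^{k-1}u/\lambda^{k-1}\in[1-2\xi^2,1]$, and so $u^\top B^{k-1}u/\lambda^k\in[1-4\xi^2,1]$. Finally,
$$P^\perp B^ku=(u^\top B^{k-1}u)\,Xu+P^\perp XP^\perp XB^{k-2}u .$$
After division by $\lambda^k$, this differs from $Xu$ by at most $4\xi^3+\xi^2\le2\xi^2$. $\square$
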